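# A Short Proof of the Local Convergence of Newton's Method Under a Weak Gamma Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's local convergence theorem for Newton's method in Banach spaces under the $(\gamma_0,\gamma)$ condition, with its radius corrected from $r^a/\gamma_0$ to $r^a/\gamma$. A cubic polynomial shows that the printed radius is false in general. Subdividing a segment turns the gamma condition into a Lipschitz condition along rays, and the corrected theorem then follows from one quadratic inequality. The argument also gives a smaller error ratio, and it proves the printed statement when $\gamma_0\ge 4\gamma/5$.

**AMS (MOS) Subject Classification Codes:** 65J15, 49M15.

**Key Words:** Newton's method, Banach space, gamma condition, Lipschitz condition, radius of convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $x^*\in X$ solve

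$$F(x)=0, \tag{1.1}$$

where $F$ takes values in $Y$ and is Fréchet differentiable on the closed ball $\overline U(x^*,R)$. Open balls are denoted by $U$. We ask how close to $x^*$ the iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{1.2}$$

must start in order to converge to $x^*$.

For a derivative with normalized Lipschitz constant $\ell$, Rheinboldt [7] and Traub and Woźniakowski [9] found the radius $2/(3\ell)$. Smale [8] treated analytic operators, and Han and Wang [6] replaced analyticity by a gamma condition on $F''$. In the opening article [2] of volume 38 of the *Punjab University Journal of Mathematics*, Argyros used a two-parameter condition on $F'$. The main result of that article, its Theorem 2.2, is our subject.

That theorem cannot be proved exactly as printed, because Example 2.5 below contradicts its radius $r^a/\gamma_0$. The definitions and estimates of [2] correspond to the radius $r^a/\gamma$. We prove this corrected statement for all $0<\gamma_0\le\gamma$, with no additional hypothesis and with a stronger error bound.

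The proof in [2] integrates a rational kernel and controls the resulting ratio through a quartic polynomial. Related gamma conditions are studied in [3]. More general theories use averaged Lipschitz conditions [10] or majorant functions [4], [5]. Our simplification is to notice that the denominator of the kernel disappears under subdivision. The only scalar integral left is $\int_0^1 2t\,dt$, and a single constant controls every Newton step. No majorizing sequence or study of a scalar Newton map is needed. The quartic enters only to identify the radius of [2].

Subdivision is the familiar device for showing that a Hölder function of exponent greater than one is constant. We have not seen it applied to this condition. What follows it is the classical Lipschitz argument of [7], [9], which we write out in full. The use of a separate center condition to bound the inverse comes from [1], [2]. Evaluating the error ratio at the starting point is also standard; see [5], [10].

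## 2. Local Convergence Analysis

We first recall the hypothesis of [2].

**Definition 2.1.** Let $0<\gamma_0\le\gamma$. The $(\gamma_0,\gamma)$ *condition* holds at $x^*$ if $F'(x^*)$ has a bounded inverse and

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le\frac1{(1-\gamma_0\|x-x^*\|)^2}-1, \tag{2.1}$$

$$\|F'(x^*)^{-1}[F'(x)-F'(y)]\|\le\frac{2\gamma\|x-y\|}{(1-\gamma\|x-y\|)^3} \tag{2.2}$$

for every $x\in\overline U(x^*,R)$ and every $y$ on the segment from $x$ to $x^*$.

We use these inequalities only where $\gamma\|x-x^*\|<1$. Put $a=\gamma_0/\gamma$ and

$$m(r)=2-\frac1{(1-ar)^2}\qquad(0\le r<1).$$

In this notation, the quartic and the ratio defined in [2, (2.5) and (2.7)] are

$$f(a,r)=(1-ar)^2\big[(1-r)^2m(r)-r\big],\qquad h(a,r)=\frac{r}{(1-r)^2m(r)}.$$

The number $r^a$ is the least positive zero of $f(a,\cdot)$. The bracket equals $1$ at $r=0$, and it is negative at $r=1/2$ because $m\le1$. Hence $0<r^a<1/2$, $h(a,r^a)=1$, and

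$$r<(1-r)^2m(r)\le m(r)\qquad(0\le r<r^a). \tag{2.3}$$

**Theorem 2.2.** *Suppose that $F(x^*)=0$ and that the $(\gamma_0,\gamma)$ condition holds at $x^*$. Let $x_0\in\overline U(x^*,R)$, put $r=\gamma\|x_0-x^*\|$, and assume $r<1$ and $r<m(r)$. Then the iteration (1.2) is well defined and converges to $x^*$, with*

$$\|x_n-x^*\|\le q^{2^n-1}\|x_0-x^*\|\quad(n\ge1),\qquad q=\frac r{m(r)}<1. \tag{2.4}$$

*In particular, suppose as in [2] that $R\ge(1-\sqrt2/2)/\gamma_0$. Then these conclusions hold for every $x_0\in U(x^*,r^a/\gamma)$, the iterates stay in that ball, and*

$$q=(1-r)^2h(a,r)\le h(a,r)<h(a,r^a). \tag{2.5}$$

**Proof.** Replace $F$ by $z\mapsto\gamma F'(x^*)^{-1}F(x^*+z/\gamma)$, whose Newton iterates are $\gamma(x_n-x^*)$. We may thus assume that $x^*=0$, $F'(0)=I$, $\gamma=1$, $\gamma_0=a$ and $\|x_0\|=r$. Write $m=m(r)$.

Let $\|x\|\le r$ and $0\le t\le1$. Cut the segment from $x$ to $(1-t)x$ into $N$ equal pieces. Each piece points toward $0$, so (2.2) applies to its endpoints. Adding the $N$ inequalities gives

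$$\|F'(x)-F'((1-t)x)\|\le\frac{2t\|x\|}{(1-t\|x\|/N)^3}\ \longrightarrow\ 2t\|x\|\qquad(N\to\infty). \tag{2.6}$$

In particular $F'$ is continuous along rays in this ball. Since $F(0)=0$,

$$\|F'(x)x-F(x)\|=\Big\|\int_0^1\big[F'(x)-F'((1-t)x)\big]x\,dt\Big\|\le\|x\|^2. \tag{2.7}$$

By (2.1), $\|I-F'(x)\|\le1-m<1$. The Neumann series $\sum_{k\ge0}(I-F'(x))^k$ therefore inverts $F'(x)$ and has norm at most $1/m$. Consequently

$$\|x-F'(x)^{-1}F(x)\|\le\frac{\|x\|^2}{m}\le\|x\|. \tag{2.8}$$

So all iterates exist and satisfy $\|x_n\|\le r$ and $\|x_{n+1}\|/m\le(\|x_n\|/m)^2$. Hence $\|x_n\|/m\le q^{2^n}$, which is (2.4).

For the last assertion, return to the original variables and let $r<r^a$. Then (2.3) gives $r<m(r)$ and (2.5). Also $m(r)>0$ means that $\gamma_0\|x_0-x^*\|=ar<1-\sqrt2/2$. Thus $x_0\in\overline U(x^*,R)$, and the first part applies. ∎

**Remark 2.3.** The printed theorem in [2] assumes

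$$r^a\le\Big(1-\frac{\sqrt2}2\Big)\frac1{\gamma_0}\le R. \tag{2.9}$$

It asserts convergence from every point of $U(x^*,r^a/\gamma_0)$, with $h(a,r^a)$ in place of $q$ in (2.4). Since $h(a,r^a)=1$, that error bound says only that $\|x_n-x^*\|\le\|x_0-x^*\|$. By (2.5), our bound implies both the printed bound and its sharper version with $h(a,r)$.

As for the radius, [2] defines $r$ as $\gamma\|x-x^*\|$. Its estimate (2.15) for the inverse is what the center condition yields on the ball of radius $r^a/\gamma$. This is why we take $r^a/\gamma$ to be the intended radius.

The printed statement does hold when $a\ge4/5$. Taking $t=1$ in (2.6) gives $\|I-F'(x)\|\le2r$, so the proof also works with $m=1-2r$ whenever $r<1/3$. This recovers the classical radius $2/(3\ell)$ with $\ell=2\gamma$. For $a\ge4/5$ we have $m(4/15)\le2-(75/59)^2<2/5$, so $f(a,4/15)<0$ and $r^a<4/15$. Under (2.9), the radius $r^a/\gamma_0$ is then smaller than both $1/(3\gamma)$ and $R$, as required.

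**Remark 2.4.** For $F$ of class $C^2$, the Han–Wang condition is

$$\|F'(x^*)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x^*\|)^3}. \tag{2.10}$$

It is described in [2] as stronger than (2.2), but it does not imply (2.2). With $\gamma=1$, the real function $x-x^2/(1-x)$ satisfies (2.10) near $0$. It has $|F''(x)|>2$ for small $x>0$, which (2.6) rules out.

Our argument nevertheless covers (2.1) together with (2.10). In the normalized variables, replace (2.6) and (2.7) by

$$\|F'(x)x-F(x)\|=\Big\|\int_0^1tF''(tx)(x,x)\,dt\Big\|\le\|x\|^2\int_0^1\frac{2t\,dt}{(1-tr)^3}=\frac{\|x\|^2}{(1-r)^2}.$$

For $x_0\in\overline U(x^*,R)$ with $r<r^a$, inequality (2.8) then holds with $(1-r)^2m(r)$ in place of $m$, by (2.3). This gives (2.4) with $q=h(a,r)<1$.

We finish by showing that the printed radius fails in general. The example uses a well-known two-cycle of Newton's method.

**Example 2.5.** Take $X=Y=\mathbb R$ and

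$$F(x)=x-x^3,\qquad x^*=0,\qquad R=\tfrac12,\qquad\gamma_0=\tfrac23,\qquad\gamma=\tfrac32.$$

Then $F'(0)=1$ and $a=4/9$. For $s=|x|\le1/2$,

$$|F'(x)-1|=3s^2\le\tfrac43s+\tfrac43s^2=2\gamma_0s+3\gamma_0^2s^2\le(1-\gamma_0s)^{-2}-1,$$

which is (2.1). Condition (2.2) holds because $|F''(x)|\le3=2\gamma$ on the ball and $\gamma R<1$.

The number $r^a$ solves

$$\frac r{(1-r)^2}+\frac1{(1-4r/9)^2}=2.$$

The left side is increasing on $[0,1)$. It equals $\frac{30}{49}+\frac{225}{169}<2$ at $r=3/10$, and $\frac34+\frac{729}{529}>2$ at $r=1/3$. Hence $3/10<r^a<1/3$. Since $(1-\sqrt2/2)/\gamma_0=0.439\ldots$, condition (2.9) holds. Moreover,

$$\frac1{\sqrt5}<\frac9{20}<\frac{r^a}{\gamma_0}<R.$$

Thus $x_0=1/\sqrt5$ satisfies every hypothesis of the printed theorem. But the Newton map $x\mapsto-2x^3/(1-3x^2)$ exchanges $1/\sqrt5$ and $-1/\sqrt5$, so the iterates do not converge.

## References

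[1] Argyros, I.K., A unifying local-semilocal convergence analysis and applications for two-point Newton-like methods in Banach space, *J. Math. Anal. Appl.* **298** (2004), 374–397.

[2] Argyros, I.K., Local convergence of Newton's method under a weak gamma condition, *Punjab Univ. J. Math.* **38** (2006), 1–7.

[3] Argyros, I.K., A convergence analysis of Newton's method under the gamma-condition in Banach spaces, *Appl. Math. (Warsaw)* **36** (2009), 225–239.

[4] Argyros, I.K., Local convergence of Newton's method using Kantorovich convex majorants, *Rev. Anal. Numér. Théor. Approx.* **39** (2010), 97–106.

[5] Ferreira, O.P., Local convergence of Newton's method under majorant condition, arXiv:1002.4534 (2010).

[6] Han, D. and Wang, X., Criterion α and Newton's method in the weak conditions, *Math. Numer. Sin.* **19** (1997), 103–112.

[7] Rheinboldt, W.C., An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.* **3** (1978), 129–142.

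[8] Smale, S., Newton's method estimates from data at one point, in R. Ewing, K. Gross and C. Martin (eds.), *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics*, Springer-Verlag, 1986, pp. 185–196.

[9] Traub, J.F. and Woźniakowski, H., Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.* **26** (1979), 250–258.

[10] Wang, X., Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* **20** (2000), 123–134.
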